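# Identifiability Analysis of Nonlinear ODE Systems with Arbitrary Hidden Confounder Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal inference from an ODE system requires separating the mechanism of the observable variables from the influence of hidden ones. For linear systems, this is known to be possible when the confounders have a prescribed time profile. We remove that assumption. The confounders enter additively and may follow any smooth autonomous dynamics of any finite dimension, all of it unknown. In this generality, every linear mechanism can be mistaken for every other. We prove that generic nonlinear mechanisms behave in the opposite way.

First, for nonparametric mechanisms, we give a necessary and sufficient graphical condition under which the law of the observed trajectories determines a direct effect. In particular, all direct effects are identifiable if every variable is confounded, or if the causal graph is strongly connected. No process noise, instrument, intervention or bound on the number of confounders is needed. Second, for polynomial mechanisms, we give explicit conditions under which a single trajectory suffices: up to a constant, the true mechanism is the unique one that requires the smallest hidden dimension. These conditions hold almost everywhere, for every causal graph with self-loops and every degree at least two.

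## 1 Introduction

An ODE model supports predictions under intervention only if its equations are determined by the data. Hidden confounders put this in doubt, since any part of an observed velocity may be attributed to something unmeasured. We study the system

$$
\dot x(t)=f(x(t))+h(z(t)),\qquad \dot z(t)=g(z(t)),\qquad (x(0),z(0))=(x_0,z_0), \tag{1}
$$

where $x\in\mathbb R^d$ is observable, $z\in\mathbb R^p$ is latent, and $f,g,h$ are $C^\infty$. We call $f$ the *mechanism* and $u(t)=h(z(t))$ the *confounding signal*.

Wang et al. [1] analysed (1) for linear $f$. Their confounding signal is a combination of known functions of time, such as the polynomials generated by a linear latent DAG. They recover the mechanism by appending these functions to the state. However, one rarely knows the time profile of a quantity that has not been measured. The underlying question is whether $f$ can be identified when $g$, $h$ and $p$ are all unknown.

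We answer this question in two scenarios.

1. **Nonparametric mechanisms.** We observe the law of the trajectory over an arbitrarily short time interval. For generic $f$, we determine exactly which direct effects are identifiable against all smooth competing models (Theorem 3.1).
2. **Polynomial mechanisms.** We give an explicit condition on the leading terms of $f$ that excludes polynomial competitors of every degree (Theorem 4.1). We then obtain identifiability from one trajectory (Theorem 4.2) and from finitely many observations of it (Corollary 4.4).

In Theorems 3.1 and 4.1, only the mechanism is generic. The hidden system may be chosen adversarially, with knowledge of $f$.

## 2 Background

### 2.1 Causal interpretation of the ODE system

Write $Jf$ for the Jacobian of $f$ and $\partial_i$ for $\partial/\partial x_i$. The *direct effect* of $x_i$ on $x_l$ is $\partial_i f_l$. The causal graph has an edge $i\to l$ if this function is not identically zero. A node $j$ is *confounded* if $h_j$ is not constant. Let $C$ be the set of confounded nodes, and let $\operatorname{de}(C)$ consist of $C$ and its descendants.

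A constant can always be moved from $h$ to $f$. This ambiguity is harmless. If $f$ is known up to a constant, then $u=\dot x-f(x)$ is known up to the opposite constant. The two constants cancel in the equations that remain after an intervention on observable variables.

### 2.2 Identifiability analysis of linear mechanisms

Suppose that $f(x)=Ax$, $h(z)=Bz$ and $g(z)=Gz$, with $G$ strictly triangular. Within this class, one trajectory determines $A$ and $u$ exactly when $\gamma,A\gamma,\dots,A^{d-1}\gamma$ are linearly independent, where $\gamma=A^px_0+\sum_{j<p}A^{p-1-j}BG^jz_0$ [1, Theorem 4.1].

The restriction on the hidden dynamics matters. For any matrices $A$ and $A'$, the substitution $z'=x-z$ turns

$$
\dot x=Ax+(A'-A)z,\quad \dot z=A'z
\qquad\text{into}\qquad
\dot x=A'x+(A-A')z',\quad \dot z'=Az'. \tag{2}
$$

The two systems have the same observable trajectories. Thus no linear mechanism is identifiable under all confounders.

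## 3 Identifiability analysis of nonparametric mechanisms

A *model* is a tuple $(f,g,h,\mu)$, where $\mu$ is the law of $(x_0,z_0)$ and has a density on $\mathbb R^{d+p}$. The initial states $x_0$ and $z_0$ may be dependent. The density is a positivity assumption: without it, a competitor could keep a hidden copy of $x$ and imitate any mechanism.

Two models, possibly with different hidden dimensions, are *equivalent* if, for some $T>0$, their solutions almost surely exist on $[0,T]$ and $x|_{[0,T]}$ has the same law in both.

To make the graph independent of location, we assume in this section that the true model is *regular*. This means that each $\partial_i f_l$ with $i\ne l$, and each $\nabla h_j$, is either identically zero or nonzero almost everywhere. Analytic models are regular. Competing models need not be regular.

**Definition 3.1.** The direct effect $\partial_i f_l$ is *$C$-identifiable* if the following holds. For every regular model with mechanism $f$ and confounded set $C$, and every equivalent model $(f',g',h',\mu')$, we have $\partial_i f'_l=\partial_i f_l$ on the support of the law of $x_0$.

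We use one condition on the mechanism.

> **N1.** At almost every $x^*\in\mathbb R^d$, and for each $j$, the Taylor series of $f_j,\partial_jf_j,\partial_j^2f_j,\dots$ are algebraically independent over the field $\mathbb F_j$ generated by $\mathbb R$ and the Taylor series of all the remaining derivatives $\partial^\alpha f_i$, $|\alpha|\ge0$.

In words, the dependence of $f_j$ on its own variable obeys no algebraic differential equation built from the rest of the mechanism.

**Theorem 3.1.** *Let $f$ be regular and satisfy **N1**, and let $C\subseteq\{1,\dots,d\}$. Then $\partial_i f_l$ is $C$-identifiable if and only if*

$$
l\notin C\quad\text{or}\quad i\in\operatorname{de}(C).
$$

*In particular, all of $Jf$ is identifiable if $\operatorname{de}(C)$ contains every node. If the causal graph is strongly connected, all of $Jf$ is identifiable for every $C$.*

Appendix B.2 contains the proof. The only ambiguous effects run from a variable that the confounders never reach into a confounded variable. Confounding of every variable is therefore a favourable case. Since $(x(t),z(t))$ also has a density, the conclusion extends to the support of $x(t)$ for each $t<T$.

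Every mechanism satisfies **N1** after a random perturbation of its self-dynamics.

**Proposition 3.2.** *Let $f^0$ be any smooth vector field. Let $\varphi_1,\dots,\varphi_d$ be independent random smooth functions on $\mathbb R$ such that $(\varphi_j(\tau),\dots,\varphi_j^{(n)}(\tau))$ has a density for all $j,n,\tau$. Then $f_j(x)=f_j^0(x)+\varphi_j(x_j)$ satisfies **N1** almost surely.*

This is proved in Appendix B.3. Gaussian processes with a squared-exponential kernel and any positive variance qualify. The perturbation leaves all effects between distinct variables unchanged. For example, $f^0(x)=Ax$ is allowed for every matrix $A$.

The idea behind Theorem 3.1 is as follows. Move $x_0$ while holding the competitor's hidden state fixed. The true confounding signal then changes, but it must stay within a finite-dimensional family. This imposes differential equations on $\delta=f'-f$, one system for each hidden state. Condition **N1** lets us perturb $f_j$ formally by a high-frequency wave in $x_j$ while preserving all these equations. The leading response of $\partial_j\delta$ is

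$$
-\frac{\partial_j\delta(x)}{f_j(x)+h_j(z)}.
$$

The response cannot depend on $z$, because $\delta$ does not. Hence $\partial_j\delta=0$ at every confounded node, and a similar argument carries this conclusion along the edges of the graph.

## 4 Identifiability analysis of polynomial mechanisms

Polynomials do not satisfy **N1**, so they require a different argument. Given positive weights $w_1,\dots,w_d$, assign the degree $\langle w,\alpha\rangle-w_i$ to the monomial field $x^\alpha\partial_i$. The *leading part* $F$ of $f$ is the sum of its terms of highest degree.

> **P1.** For some positive weights, $F$ has positive degree, and its Lie derivative satisfies $\operatorname{Lie}_F\omega\neq0$ for every nonzero polynomial $r$-form $\omega$ with $1\le r\le d$.

### 4.1 Identifiability condition from the law of the trajectories

**Theorem 4.1.** *Suppose that two equivalent models have polynomial mechanisms $f$ and $f'$, and that $f$ satisfies **P1**. Then $f'-f$ is constant.*

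Both hidden systems are arbitrary smooth systems, and $f'$ may have any degree. The proof is in Appendix B.4.

### 4.2 Identifiability condition from a single whole trajectory

Every $f'$ fits a single trajectory, using the signal $u'=\dot x-f'(x)$. We therefore compare explanations by the number of hidden degrees of freedom they require.

For an analytic signal $u$ on $[0,T]$, let $\mathbb R\langle u\rangle$ be the field generated over $\mathbb R$ by its components and all their derivatives. Its *hidden dimension* is

$$
\dim(u)=\operatorname{trdeg}_{\mathbb R}\mathbb R\langle u\rangle .
$$

Any output of a polynomial or rational hidden system with $p$ variables has $\dim(u)\le p$, whatever the degrees. Let $x$ solve $\dot x=f(x)+u$ on $[0,T]$, with $\dim(u)<\infty$.

**Definition 4.1.** The mechanism $f$ is *identifiable from $x(\cdot)$* if

$$
\dim\big(\dot x-f'(x)\big)>\dim(u)
$$

for every polynomial field $f'$ such that $f'-f$ is not constant.

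Linear theory requires that the trajectory not be confined to a proper subspace [1, 2]. The nonlinear counterpart is the following.

> **P2.** The functions $x_1(\cdot),\dots,x_d(\cdot)$ are algebraically independent over $\mathbb R\langle u\rangle$.

**Theorem 4.2.** *Under **P1** and **P2**, the mechanism $f$ is identifiable from $x(\cdot)$.*

This is also proved in Appendix B.4. To see how often the conditions hold, fix any directed graph and any $n\ge2$. Let $\mathcal F$ be the space of polynomial fields of degree at most $n$ in which $f_i$ involves only $x_i$ and the parents of $i$.

**Proposition 4.3.**

1. *Every field with $f_i=a_ix_i^n+(\text{terms of degree}<n)$ and all $a_i\ne0$ satisfies **P1**.*
2. *Almost every $f\in\mathcal F$ satisfies **P1**.*
3. *For every fixed $u$ with $\dim(u)<\infty$, condition **P2** holds for almost every $(f,x_0)\in\mathcal F\times\mathbb R^d$, on the interval where the solution exists.*

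Appendix B.5 gives the proof.

### 4.3 Identifiability condition from discrete observations

Consider all polynomial systems (1) with a fixed degree bound and $\dim(u)$ hidden variables whose solutions exist on $[0,T]$. Let $R$ be their number of real parameters, including initial conditions.

**Corollary 4.4.** *Assume **P1** and **P2**. For almost every $(t_1,\dots,t_{R+1})\in(0,T)^{R+1}$, each such system that agrees with $x$ at these times has mechanism $f$, up to a constant.*

No bound on oscillation frequencies is needed. The proof, in Appendix B.6, combines Theorem 4.2 with a sampling argument of Sontag [3].

## 5 Examples

**Self-limiting networks.** Let

$$
f_i(x)=(Ax)_i-a_ix_i^2,\qquad a_i\ne0 .
$$

Condition **P1** holds for every matrix $A$. By Theorem 4.1, $A$ is identifiable among polynomial mechanisms under every hidden system. For $a=0$, identifiability fails for every $A$, by (2).

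**Nonlinearity alone is not enough.** With $z'=z+2e^x$, the system $\dot x=e^x+z$, $\dot z=z^2/2$ becomes

$$
\dot x=-e^x+z',\qquad \dot z'=z'^2/2 .
$$

Self-excitation and self-inhibition are indistinguishable here. Thus **N1** cannot be replaced by nonlinearity.

**A polynomial exception.** Put $v=(x_1,\,x_2+x_1^2)$ and

$$
f=(v_2,\ v_1^2-2v_1v_2),\qquad h(z)=z,\qquad g(z)=(z_2-z_1,\ z_1^2-z_2).
$$

Then $z'=z+v$ satisfies $\dot z'=(z'_2,\,z_1'^2)$, and $\dot x=(f-v)(x)+z'$. So $f$ is not identifiable, although it is nonlinear and its graph is complete. Condition **P1** fails because $\operatorname{div}f=0$, so every leading part preserves $dx_1\wedge dx_2$.

## 6 Related work

**Identifiability analysis of ODE systems.** The closest work is [1]. Fully observed linear systems are treated in [2, 4], and fully observed nonlinear systems in [5]. Loman et al. [6] study unknown functions in ODEs, and show that unrestricted equations become unidentifiable when a state is hidden. Our results show that, with additive confounding, the mechanism of the observable variables can still be identified. Sauer [7] and Gilpin [8] reconstruct a shared hidden driver from several responses, which is a different target.

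**Causality with hidden variables.** Results for hidden processes in linear stochastic dynamics exploit process noise [9, 10], which is absent from (1). The idea that generic nonlinearity removes a linear ambiguity comes from additive noise models [11], and Janzing et al. [12] explored it for static confounders. Those models rely on independent noises. Here that role is played by the finite dimension of the hidden state.

**Techniques.** The differential-module structure on Kähler differentials is due to Johnson [13]. The brackets in Lemma B.4 are modelled on the characteristic Lie algebras of Shabat and Yamilov [14]. Reducing invariant tensors to the leading part of a vector field follows Kozlov [15].

## 7 Conclusion

For generic nonlinear mechanisms, identification does not require a model of the confounders. It is enough that they act additively, evolve autonomously in finitely many dimensions, and reach every variable. For generic polynomial mechanisms, the last requirement can be dropped, and one trajectory suffices under a minimality principle.

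The results concern error-free data, and they give no estimation rate. They do not cover feedback from $x$ to $z$. Conditions **P1** and **P2** are sufficient, and we do not classify the exceptional mechanisms.

## References

[1] Y. Wang, B. Huang, W. Huang, X. Geng, M. Gong. Identifiability analysis of linear ODE systems with hidden confounders. *NeurIPS*, 2024. arXiv:2410.21917.

[2] S. Stanhope, J. E. Rubin, D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM J. Appl. Dyn. Syst.* 13, 2014.

[3] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

[4] C. Casolo, S. Becker, N. Kilbertus. Identifiability challenges in sparse linear ordinary differential equations. arXiv:2506.09816.

[5] Y. Pan, H. Bölcskei. Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285.

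[6] T. E. Loman, A. P. Browning, R. E. Baker. Structural functional identifiability and model discovery in differential equation models. arXiv:2606.30289.

[7] T. Sauer. Reconstruction of shared nonlinear dynamics in a network. *Phys. Rev. Lett.* 93, 2004.

[8] W. Gilpin. Recurrences reveal shared causal drivers of complex time series. arXiv:2301.13516.

[9] P. Geiger, K. Zhang, M. Gong, D. Janzing, B. Schölkopf. Causal inference by identification of vector autoregressive processes with hidden components. *ICML*, 2015.

[10] A. L. Garcez Vicente, S. Salehkaleybar. Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.

[11] P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NIPS*, 2008.

[12] D. Janzing, J. Peters, J. Mooij, B. Schölkopf. Identifying confounders using additive noise models. *UAI*, 2009.

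[13] J. Johnson. Kähler differentials and differential algebra. *Ann. of Math.* 89, 1969.

[14] A. B. Shabat, R. I. Yamilov. Exponential systems of type I and Cartan matrices. Preprint, Ufa, 1981.

[15] V. V. Kozlov. Tensor invariants of quasihomogeneous systems of differential equations, and the Kovalevskaya–Lyapunov asymptotic method. *Math. Notes* 51, 1992.

# Appendix

## A Summary of identifiability conditions

| Competing mechanisms | Hidden dynamics | Observations | Conditions | Result |
|---|---|---|---|---|
| Smooth | Smooth, any finite dimension | Law of trajectories | N1, graphical criterion | Theorem 3.1 |
| Polynomial | Smooth, any finite dimension | Law of trajectories | P1 | Theorem 4.1 |
| Polynomial | Hidden dimension at most $\dim(u)$ | One trajectory | P1, P2 | Theorem 4.2 |
| Bounded degree | Bounded degree, $\dim(u)$ variables | $R+1$ times | P1, P2 | Corollary 4.4 |

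## B Detailed proofs

### B.1 A constraint imposed by any competing model

Put $\delta=f'-f$. Let $U_0,U_1,\dots$ be $d$-vectors of indeterminates. Define

$$
\mathcal D=(f+U_0)\cdot\nabla_x+\sum_{k\ge0}U_{k+1}\cdot\nabla_{U_k},
$$

$$
W_0=J\delta,\qquad W_{k+1}=\mathcal DW_k+W_k\,Jf'. \tag{3}
$$

Each $W_k(x,U)$ is a $d\times d$ matrix, polynomial in $U_0,\dots,U_{k-1}$.

A *frame* consists of:

- a field $K\supseteq\mathbb R$ with an $\mathbb R$-derivation, called the time derivative;
- a vector $u\in K^d$, with successive time derivatives $u_0=u,u_1,\dots$;
- a finite-dimensional $K$-space $\mathcal T$ of $\mathbb R$-derivations of $K$, closed under brackets.

Fix $x^*$, replace $f$ and $f'$ by their Taylor series there, and substitute $U_k=u_k$. Then $W_k$ has entries in $K\otimes_{\mathbb R}\mathbb R[[x-x^*]]$. For polynomial mechanisms, the entries lie in $K[x]$. Recursion (3) still holds, with $\mathcal D$ equal to the time derivative on $K$ plus $(f+u)\cdot\nabla_x$.

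We call the frame *compatible* if, for all finite sequences of row vectors $c_k\in K^{1\times d}$,

$$
\sum_k c_k\,Zu_k=0\ \text{ for all }Z\in\mathcal T
\quad\Longrightarrow\quad
\sum_k c_kW_k=0. \tag{4}
$$

Each component $u_{k,l}$ defines a functional $Z\mapsto Zu_{k,l}$ on $\mathcal T$. Property (4) says that sending this functional to row $l$ of $W_k$ gives a well-defined linear map on a subspace of $\mathcal T^*$. It has three consequences.

- **(T1)** The rows of all the $W_k$ span a finite-dimensional $K$-space.
- **(T2)** If $u_{0,l}\in\mathbb R$, then row $l$ of $J\delta$ vanishes.
- **(T3)** For polynomial mechanisms and any $x,a\in\mathbb R^d$, some $Z\in\mathcal T$ satisfies $Zu_k=W_k(x,u)a$ for all $k$.

For (T3), evaluate the rows at $x$ and apply them to $a$. Then extend the resulting functional to $\mathcal T^*$, and use $\mathcal T^{**}=\mathcal T$.

**Lemma B.1.** *Suppose that two models are equivalent. For $\mu$-almost every $(x^*,z^*)$, the following frame is compatible: $K=\operatorname{Frac}\mathbb R[[z-z^*]]$ with time derivative $g\cdot\nabla_z$, the vector $u=h$, and $\mathcal T=\sum_aK\,\partial_{z_a}$.*

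*Proof.* For an observed trajectory, put $\rho=\dot x-f(x)$ and record the sequence $(x(0),\rho(0),\dot\rho(0),\dots)$. It has the same law in both models. Denote it by $\iota$ and $\iota'$ as a function of the respective initial conditions. In the true model,

$$
\iota(x,z)=(x,u_0(z),u_1(z),\dots),\qquad u_k=(g\cdot\nabla_z)^kh .
$$

In the competing model, $\rho=\delta(x)+h'(z')$. Its derivative with respect to the initial value of $x$ is $J\delta(x(t))\Phi(t)$, where $\dot\Phi=Jf'(x(t))\Phi$ and $\Phi(0)=I$. Differentiating in $t$ and using $\dot x=f(x)+\rho$ gives

$$
\partial_x\iota'=(I,W_0,W_1,\dots),\quad\text{evaluated at the sequence }\iota'. \tag{5}
$$

Let $\iota_m$ and $\iota'_m$ be the truncations to $k\le m$. We claim that, for any smooth curve $c(s)$, the set

$$
\{s:\ \iota_m(w)=c(s)\text{ and }\dot c(s)\notin\operatorname{im}J\iota_m(w)\text{ for some }w\}
$$

is null. Put $H(w,s)=\iota_m(w)-c(s)$. At such a pair $(w,s)$, the covector $ds$ lies in the span of the differentials of the components of $H$. Choose components $H_I$ whose differentials form a basis of that span. The points where $H_I=0$ and $dH_I$ has full rank form a manifold, and $(w,s)$ is a critical point of the function $s$ on it. There are finitely many choices of $I$, so Sard's theorem proves the claim.

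Apply the claim to $\iota'_m$ along lines parallel to the $x_a$-axis. The set of exceptional initial conditions $w'$ is $\sigma$-compact, so it is null by Fubini's theorem. Take the union over $m$ and $a$. Since $\mu'$ has a density, there is a $\sigma$-compact set $S'$ with $\mu'(S')=1$ that avoids this union. By equality of laws, $\iota(x,z)\in\iota'(S')$ for $\mu$-almost every $(x,z)$.

At such a point, (5) shows that, for every $m$, the columns of the stacked matrix $(W_k(x,u(z)))_{k\le m}$ lie in the column space of $(Ju_k(z))_{k\le m}$. Hence the infinite stacked matrices

$$
(Ju_k)_{k\ge0}\qquad\text{and}\qquad (Ju_k\mid W_k)_{k\ge0}
$$

have the same rank. Let $E_r$ be the set where both have rank $r$.

Almost every $(x^*,z^*)$ is a Lebesgue density point of its set $E_r$. A smooth function vanishing on $E_r$ has zero Taylor series at such a point, since otherwise its lowest Taylor term would make it nonzero on a truncated open cone. Thus all $(r+1)$-minors of the second matrix have zero Taylor series, while some $r$-minor of the first does not. Both matrices therefore have rank $r$ over $\operatorname{Frac}\mathbb R[[x-x^*,z-z^*]]$. Every relation among the rows of the first then holds among the rows of the second, which is (4). ∎

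### B.2 Proof of Theorem 3.1

Choose $(x^*,z^*)$ such that Lemma B.1 and **N1** hold there, $\partial_if_l(x^*)\neq0$ for all edges with $i\ne l$, and $\nabla h_j(z^*)\ne0$ for all $j\in C$. Almost every point has these properties. We identify functions with their Taylor series.

Let $\mathbb F$ be the field generated over $\mathbb R$ by all derivatives of $f$ and $\delta$, including those of order zero. Its elements depend only on $x$. Hence $K\otimes_{\mathbb R}\mathbb F$ embeds in $\mathbb E=\operatorname{Frac}\mathbb R[[x-x^*,z-z^*]]$, and it contains the entries of every $W_k$.

Write $\mathbb F((\zeta^{-1}))$ for the formal series $\sum_{m\le m_0}a_m\zeta^m$. The next lemma formalizes a perturbation of $f_j$ by $e^{\zeta x_j}$ that preserves every differential relation between $f$ and $\delta$.

**Lemma B.2.** *For each $j$, there is an $\mathbb R$-derivation $\Delta_j:\mathbb F\to\mathbb F((\zeta^{-1}))$ such that*

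$$
\Delta_jf=e_j,\qquad
\Delta_j\partial_j=(\partial_j+\zeta)\Delta_j,\qquad
\Delta_j\partial_i=\partial_i\Delta_j\quad(i\ne j).
$$

*Proof.* Let $\mathcal A=\mathbb F[\partial_1,\dots,\partial_d]$ be the ring of differential operators, and let $\mathcal A_0$ be the subring omitting $\partial_j$. As an iterated Ore extension of a field, $\mathcal A_0$ is left Noetherian. Call a square matrix of operators *monic* if it equals $\partial_j^mI+\sum_{l<m}P_l\partial_j^l$, with the $P_l$ matrices over $\mathcal A_0$.

Make $\mathcal W=\mathbb F((\zeta^{-1}))$ an $\mathcal A$-module by letting $\partial_j$ act as $\partial_j+\zeta$, and the other $\partial_i$ coefficientwise. A monic operator acts as $\zeta^m(I+S)$, where $S$ strictly lowers the degree in $\zeta$. The Neumann series shows that this action is bijective.

The subfield $\mathbb F_j$ in **N1** is closed under all partial derivatives. The space of Kähler differentials $M=\Omega_{\mathbb F/\mathbb F_j}$ is therefore an $\mathcal A$-module, with $\partial_i\,\mathrm da=\mathrm d\,\partial_ia$ [13]. It is generated by $\mathrm df_j$ and the components of $\mathrm d\delta$.

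Put $M_0=\mathcal A\,\mathrm df_j$. We have $\partial_i\,\mathrm df_j=0$ for $i\ne j$. In characteristic zero, algebraically independent elements have linearly independent differentials. So, by **N1**, the elements $\partial_j^k\mathrm df_j$ form an $\mathbb F$-basis of $M_0$. Consequently,

$$
\lambda_0(\partial_j^k\mathrm df_j)=\zeta^k
$$

defines an $\mathcal A$-linear map $M_0\to\mathcal W$. It suffices to extend it to an $\mathcal A$-linear map $\lambda$ on $M$, and to put $\Delta_j=\lambda\circ\mathrm d$.

*Step 1: a monic equation for $\mathrm d\delta$.* Let $W_k^*=W_k|_{z=z^*}$. If finitely many $W_k^*$ are independent over $\mathbb R$, then a maximal minor of their Taylor coefficients in $x$ is nonzero. The corresponding $W_k$ are then independent over $K$. By (T1), there is therefore a relation

$$
W_N^*=\sum_{k<N}c_kW_k^*,\qquad c_k\in\mathbb R. \tag{6}
$$

Induction in (3) gives

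$$
W_k^*=\sum_{|\beta|=k}\binom{k}{\beta}\big(f+h(z^*)\big)^\beta\,\partial^\beta J\delta+R_k,
$$

where $R_k$ is a real polynomial expression in derivatives of $f$, and in derivatives of $\delta$ of order at most $k$.

Apply $\mathrm d$ to column $j$ of (6). Divide by $(f_j+h_j(z^*))^N$, which is nonzero by **N1**. This gives a monic $d\times d$ operator $P$, of degree $N+1$, with $P\,\mathrm d\delta\in M_0^d$.

*Step 2: extension.* Let $\chi\in\mathcal W^d$ be the solution of $P\chi=\lambda_0(P\,\mathrm d\delta)$. For $m_0\in M_0$ and a row $B\in\mathcal A^{1\times d}$, put

$$
\lambda(m_0+B\,\mathrm d\delta)=\lambda_0(m_0)+B\chi .
$$

To see that this is well defined, suppose that $B\,\mathrm d\delta\in M_0$. Division by $P$ shows that $\mathcal A^{1\times d}/\mathcal A^{1\times d}P$ is finitely generated over $\mathcal A_0$. The increasing chain of $\mathcal A_0$-submodules generated by the classes of $B,\partial_jB,\dots,\partial_j^mB$ therefore stabilizes. Hence $QB=B_1P$ for a monic scalar operator $Q$ and a row $B_1$. It follows that

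$$
QB\chi=B_1\lambda_0(P\,\mathrm d\delta)=\lambda_0(QB\,\mathrm d\delta)=Q\lambda_0(B\,\mathrm d\delta).
$$

Since $Q$ is injective on $\mathcal W$, we obtain $B\chi=\lambda_0(B\,\mathrm d\delta)$. Thus $\lambda$ is well defined, and it is $\mathcal A$-linear by construction. ∎

Extend $\Delta_j$ to a $K$-linear derivation $K\otimes\mathbb F\to\mathbb E((\zeta^{-1}))$. It commutes with derivatives in $z$. Write $[\,\cdot\,]_0$ for the coefficient of $\zeta^0$.

**Lemma B.3.** *For all $j$ and $k$,*

$$
(f_j+h_j)\,[\Delta_jW_k]_0=-W_ke_je_j^\top. \tag{7}
$$

*Proof.* Write $X_k=\Delta_jW_k$. Since $Jf'=Jf+W_0$, we have $\Delta_jJf'=\zeta e_je_j^\top+X_0$. Applying $\Delta_j$ to (3) gives

$$
X_{k+1}=\zeta\big((f_j+h_j)X_k+W_ke_je_j^\top\big)+\mathcal DX_k+\partial_jW_k+X_kJf'+W_kX_0, \tag{8}
$$

where $\mathcal D$ acts coefficientwise.

By (T1) and $K$-linearity, the degrees in $\zeta$ of the $X_k$ are bounded above. Suppose that their maximum is $m\ge1$, attained at $k$. Then (8) shows that $X_{k+1}$ has degree $m+1$, a contradiction. Thus all the degrees are at most zero. The coefficient of $\zeta$ in (8) now gives (7). ∎

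**Sufficiency.** By (T2), the rows of $J\delta$ outside $C$ vanish. This settles the case $l\notin C$.

Suppose that some $W_k$ has entries in $\mathbb F$. Then so does $[\Delta_jW_k]_0$. For $j\in C$, differentiating (7) in $z$ shows that $[\Delta_jW_k]_0=0$. Hence

$$
W_k\in\mathbb F^{d\times d}\quad\Longrightarrow\quad W_ke_j=0\ \text{ for all }j\in C. \tag{9}
$$

Define $\delta^{(0)}=\delta$ and $\delta^{(k+1)}=J\delta^{(k)}\,(f+h(z^*))$. We show by induction that $W_k=J\delta^{(k)}$. Assume this for $k$. By (9), $\partial_j\delta^{(k)}=0$ for $j\in C$, and so $\partial_jW_k=0$ for $j\in C$. The vector $h-h(z^*)$ and the columns of $J\delta$ are supported on $C$. Therefore

$$
\mathcal DW_k=\big((f+h(z^*))\cdot\nabla_x\big)W_k,\qquad W_kJ\delta=0 .
$$

Recursion (3) then gives $W_{k+1}=J\delta^{(k+1)}$.

Let $I$ be the set of nodes $j$ such that $\partial_j\delta^{(k)}=0$ for all $k$. We have shown that $C\subseteq I$. Suppose that $j\in I$ and $j\to i$, with $i\ne j$. Then $\partial_jW_k=0$, and hence $\partial_j\Delta_iW_k=0$. Apply $\partial_j$ to identity (7) for the node $i$. This gives

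$$
(\partial_jf_i)\,[\Delta_iW_k]_0=0 .
$$

Since $\partial_jf_i\ne0$, identity (7) yields $W_ke_i=0$ for all $k$. So $i\in I$, and consequently $\operatorname{de}(C)\subseteq I$.

Thus $\partial_i\delta_l(x^*)=0$ whenever $l\notin C$ or $i\in\operatorname{de}(C)$. This holds for almost every initial state, and by continuity it holds on the support.

**Necessity.** Let $l\in C$ and $i\in V:=\{1,\dots,d\}\setminus\operatorname{de}(C)$. No edge enters $V$ from outside, so $f_V$ depends only on $x_V$. By **N1**, we can choose $x^*$ with $f_i(x^*)\neq0$.

Near $x_V^*$, let $\psi(x_V)$ be the time elapsed along $f_V$ since crossing the hyperplane $x_i=x_i^*$. Then

$$
f_V\cdot\nabla\psi=1,\qquad \partial_i\psi(x_V^*)=1/f_i(x^*)\ne0 .
$$

Extend $\psi$ smoothly with a cutoff. Let $\mathbf 1_C$ be the indicator vector of $C$. Near $x^*$, the substitution $z'=z-\psi(x_V)$ turns

$$
\dot x=f(x)+z\mathbf 1_C,\quad\dot z=1
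\qquad\text{into}\qquad
\dot x=\big(f(x)+\psi(x_V)\mathbf 1_C\big)+z'\mathbf 1_C,\quad\dot z'=0 .
$$

Take $\mu$ uniform on a small ball centred at $(x^*,0)$, and let $\mu'$ be its image under the substitution. Both have densities. For small $T$ the models are equivalent, but their effects of $x_i$ on $x_l$ differ at $x^*$. ∎

### B.3 Proof of Proposition 3.2

Exponentials $e^{\lambda\tau}$ with rationally independent exponents are algebraically independent over $\mathbb R$. This gives the following fact.

> **(E)** Over any field of series of finite transcendence degree over $\mathbb R$, there are arbitrarily many algebraically independent exponentials in a given variable.

Fix $x^*$ and $j$, and condition on the $\varphi_i$ with $i\neq j$. This fixes the generators of $\mathbb F_j$. Let $b_1,b_2,\dots$ be a real basis of the $\mathbb R$-algebra they generate.

The independence in **N1** fails only if some finite family of series

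$$
b_l\cdot m(f_j,\partial_jf_j,\dots,\partial_j^nf_j),
$$

indexed by distinct pairs of an index $l$ and a monomial $m$, is linearly dependent over $\mathbb R$. There are countably many such families. For each one, dependence means that all maximal minors of its Taylor coefficients vanish. Each minor is a polynomial in finitely many derivatives of $\varphi_j$ at $x_j^*$. By the density assumption, it suffices to find one function $\varphi_j$ that makes the family independent.

By (E), choose $e^{\lambda_0x_j},\dots,e^{\lambda_nx_j}$ algebraically independent over the field generated by the finitely many $b_l$ involved. Let $\phi$ be their sum. The Vandermonde matrix of the $\lambda_a$ is invertible, so $\phi,\dots,\phi^{(n)}$ are also algebraically independent over that field.

Take $\varphi_j=s\phi$, and divide each member of the family by $s^{\deg m}$. As $s\to\infty$, the family converges coefficientwise to the independent family $b_l\,m(\phi,\dots,\phi^{(n)})$. It is therefore independent for large $s$.

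The condition thus holds almost surely at each $x^*$. Fubini's theorem completes the proof. ∎

### B.4 Proofs of Theorems 4.1 and 4.2

Here $f$ and $f'$ are polynomial. The first lemma does not use **P1**.

**Lemma B.4.** *If a compatible frame exists, then $\operatorname{div}\delta$ is constant.*

*Proof.* Give each component of $U_k$ the weight $k+1$ in $\mathcal P=\mathbb R[U_0,U_1,\dots]$. Call a derivation $Y$ of $\mathcal P$ *realized* if some $Z\in\mathcal T$ satisfies $Z(R(u))=(YR)(u)$ for all $R\in\mathcal P$. Realized derivations form a real Lie algebra. By (T3), they include

$$
U_k\mapsto W_k(x,U)a\qquad(x,a\in\mathbb R^d). \tag{10}
$$

Put $y(t)=\sum_kU_kt^{k+1}/(k+1)!$. For a polynomial field $v$, define a derivation $Y_v$ coefficientwise by

$$
Y_v\,y(t)=\int_0^tv(y(s))\,ds .
$$

It is homogeneous and lowers weight by one. By (3), $W_k$ has weight at most $k$, and its part of weight $k$ is $\frac{d^k}{dt^k}J\delta(x+y(t))|_{t=0}$. So (10) equals $Y_v$, for $v=\partial_a\delta(x+\cdot)$, plus terms that lower weight by at least two.

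Let $E$ be the real span of these fields $v$. It is finite-dimensional and translation invariant, so it is closed under differentiation. For each $v\in E$, there is a realized derivation with leading part $Y_v$.

Choose a chain of subspaces $0=N_0\subsetneq\dots\subsetneq N_r=N$ of $\mathbb R^d$, with $\dim N$ maximal, such that

$$
Jv(x)N_i\subseteq N_{i-1}\qquad\text{for all }v\in E,\ x\in\mathbb R^d,\ 1\le i\le r .
$$

Suppose that $N\neq\mathbb R^d$, and use bars for reduction modulo $N$. Each $v\in E$ induces a polynomial field $\bar v$ on $\mathbb R^d/N$. For each $\bar c\ne0$, some $v\in E$ has $\partial_{\bar c}\bar v\neq0$, since otherwise $N+\mathbb Rc$ would extend the chain. Replacing $v$ by a derivative, we can make $\partial_{\bar c}\bar v$ a nonzero constant. Since also $\partial_cv\in E$, we obtain $v_1,v_2,\dots\in E$ and nonzero constant vectors $\bar c_m$ with

$$
\bar v_1=\bar c_1,\qquad \partial_{\bar c_m}\bar v_{m+1}=\bar c_{m+1}.
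$$

If a derivation $Y$ sends $\bar y(t)$ to $t^m\bar c_m/m!$, then

$$
[Y,Y_{v_{m+1}}]\,\bar y(t)=\int_0^t\frac{s^m}{m!}\,\partial_{\bar c_m}\bar v_{m+1}\,ds=\frac{t^{m+1}}{(m+1)!}\,\bar c_{m+1}.
$$

Take the iterated bracket of realized derivations with leading parts $Y_{v_1},\dots,Y_{v_m}$. It lowers weight by at least $m$, so it annihilates $U_0,\dots,U_{m-2}$. By the last display, it sends $U_{m-1}$ to a real vector with class $\bar c_m\neq0$.

The corresponding elements of $\mathcal T$, for $m=1,2,\dots$, are linearly independent over $K$, by this triangular structure. This contradicts $\dim\mathcal T<\infty$.

Hence $N=\mathbb R^d$, and $Jv(x)$ is nilpotent for all $v\in E$. Taking $v=\partial_a\delta$ gives $\partial_a\operatorname{div}\delta=0$ for every $a$. ∎

**Lemma B.5.** *If a compatible frame exists and $f$ satisfies **P1**, then $\delta$ is constant.*

*Proof.* Suppose that $J\delta\ne0$. Regard row vectors as 1-forms with coefficients in $K[x]$, and let $\mathcal M$ be the $K$-span of the rows of all the $W_k$. It is nonzero, and it is finite-dimensional by (T1).

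Let $L$ act on forms as the time derivative on $K$ plus $\operatorname{Lie}_{f+u}$. On 1-forms, $L\omega=\mathcal D\omega+\omega Jf$. By (3), $\mathcal M$ is stable under $L+S$, where $S\omega=\omega J\delta$.

Let $r\ge1$ be the dimension of $K(x)\mathcal M$ over $K(x)$. Let $\mathcal M_r$ be the $K$-span of the $r$-fold wedge products of elements of $\mathcal M$. This space is again nonzero and finite-dimensional.

The image of $S$ is spanned by the rows of $W_0$, so it lies in $K(x)\mathcal M$. The trace of $S$ on $K(x)\mathcal M$ is therefore its full trace, $\operatorname{div}\delta$. For $\omega_1,\dots,\omega_r\in\mathcal M$, this gives

$$
(L+\operatorname{div}\delta)(\omega_1\wedge\dots\wedge\omega_r)
=\sum_i\omega_1\wedge\dots\wedge(L+S)\omega_i\wedge\dots\wedge\omega_r\in\mathcal M_r .
$$

By Lemma B.4, $\mathcal M_r$ is stable under $L$.

Give $x_i$ and $dx_i$ the weight $w_i$ from **P1**, and let $e>0$ be the degree of $F$. Choose a form in $\mathcal M_r$ of maximal weighted degree $m$, and let $\omega$ be its part of degree $m$. The time derivative preserves degree, and $\operatorname{Lie}_{f+u-F}$ raises it by less than $e$. So the part of degree $m+e$ of its image under $L$ is $\operatorname{Lie}_F\omega$. By maximality of $m$, we have $\operatorname{Lie}_F\omega=0$.

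Expanding the coefficients of $\omega$ in a real basis of $K$ gives a nonzero real polynomial $r$-form annihilated by $\operatorname{Lie}_F$. This contradicts **P1**. ∎

*Proof of Theorem 4.1.* Combine Lemmas B.1 and B.5. ∎

*Proof of Theorem 4.2.* Put $u'=\dot x-f'(x)=u-\delta(x)$, and suppose that $\dim(u')\le q:=\dim(u)$. Let $K=\mathbb R\langle u\rangle$ and $K'=\mathbb R\langle u'\rangle$. Then

$$
K(x)=\mathbb R\langle x\rangle=K'(x).
$$

By **P2**, this field has transcendence degree $q+d$. Hence the $x_a$ are algebraically independent over $K'$ as well.

Let $V_a$ be the derivation $\partial/\partial x_a$ of $K'(x)$ over $K'$. Evaluating on $K'$ and on $x$ shows that

$$
\Big[V_a,\frac d{dt}\Big]=\sum_b(\partial_af'_b)\,V_b .
$$

Also $V_au=\partial_a\delta$. Induction using (3) gives $V_au_k=W_ke_a$ for all $k$.

Let $\mathcal T$ be the space of all $\mathbb R$-derivations of $K$. It has dimension $q$, because a derivation is determined by freely chosen values on a transcendence basis. For the same reason, $V_a|_K$ is a $K(x)$-linear combination of elements of $\mathcal T$. The hypothesis of (4) therefore implies $\sum_kc_kW_ke_a=0$ for each $a$. By **P2**, this is an identity of polynomials in $x$.

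The frame $(K,u,\mathcal T)$ is thus compatible, and Lemma B.5 shows that $\delta$ is constant. ∎

### B.5 Proof of Proposition 4.3

(1) Use unit weights, so that $F_i=a_ix_i^n$. Then

$$
\operatorname{Lie}_F(x^\alpha dx_I)=\sum_ia_i\big(\alpha_i+n\mathbf 1_{i\in I}\big)\,x_i^{n-1}x^\alpha dx_I .
$$

Given $\omega\ne0$, choose an index set $I$ occurring in it and an index $i\in I$. Among the terms $x^\alpha dx_I$ of $\omega$, choose one with $\alpha_i$ maximal. It contributes a nonzero multiple of $x_i^{n-1}x^\alpha dx_I$ to $\operatorname{Lie}_F\omega$. By maximality, no other term contributes to that monomial. So $\operatorname{Lie}_F\omega\ne0$.

(2) Let $F$ be the homogeneous part of $f$ of polynomial degree $n$. For fixed $r\ge1$ and $m$, consider $\operatorname{Lie}_F$ on $r$-forms with coefficients of degree at most $m$. It fails to be injective on an algebraic subset of $\mathcal F$, and this subset is proper by (1). The union over $r$ and $m$ is null.

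(3) Let $b_1,b_2,\dots$ be a real basis of $\mathbb R[u,\dot u,\dots]$. Condition **P2** fails only if one of the countably many finite families $b_l(t)x(t)^\alpha$ is linearly dependent. The Taylor coefficients of such a family are polynomial in $(f,x_0)$. It therefore suffices to find one pair $(f,x_0)$ that makes the family independent.

By (E), choose $e^{\lambda_1t},\dots,e^{\lambda_dt}$ algebraically independent over $\mathbb R\langle u\rangle$. Take $f_i=\lambda_ix_i$ and $x_0=(s,\dots,s)$. As $s\to\infty$, the functions $s^{-|\alpha|}b_l\,x^\alpha$ converge coefficientwise to the independent family $b_l\,e^{\langle\alpha,\lambda\rangle t}$. The original family is thus independent for large $s$. ∎

### B.6 Proof of Corollary 4.4

The parameters $\theta$ whose solutions exist on $[0,T]$ form an open subset of $\mathbb R^R$. On this set, $H(\theta,t)=\|x(t;\theta)-x(t)\|^2$ is analytic.

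If $H(\theta,\cdot)\equiv0$, the competing signal has hidden dimension at most $\dim(u)$, and Theorem 4.2 applies.

Otherwise, each zero $t_i$ of $H(\theta,\cdot)$ satisfies

$$
\partial_t^{k_i}H(\theta,t_i)=0\neq\partial_t^{k_i+1}H(\theta,t_i)
$$

for some $k_i\ge0$. For fixed $(k_1,\dots,k_{R+1})$, the implicit function theorem shows that these conditions define an $R$-dimensional manifold of points $(\theta,t_1,\dots,t_{R+1})$. Its projection to $(0,T)^{R+1}$ is null. Taking the union over the countably many choices of the $k_i$ completes the proof. ∎
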